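# A Two-Thirds Law for Trading in Markovian Price Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In the extended price model of Kakade and Kearns, the bias of each unit price move is an unknown function of the price and of an observable indicator taking at most $\kappa$ values per price. When an informed trader earns a constant per step, their universal strategy earns $\Omega(1/\kappa)$. We determine the best possible exponent of $\kappa$ over long horizons. If the indicator follows a known Markovian update rule, the optimal guarantee is $\kappa^{-2/3+o(1)}$. The limit comes from an explicit indicator, and the matching strategy from a minimax argument. If the update rule is unknown, or may depend on the whole history, the order $1/\kappa$ cannot be improved.

## 1 Introduction

Kakade and Kearns [2005] showed that a trader can profit from a Markovian price process without knowing its parameters, even though the process has infinitely many states. Their argument is a dichotomy. A market that often repeats its states can be learned, and a market that rarely repeats them must trend. When the state consists of the price and an indicator with $\kappa$ values per price, counting states forces a trend of only about $1/\kappa$ per step, and this is the order of their guarantee. The loss is serious, since an indicator recording the last $\ell$ moves already has $\kappa=2^\ell$.

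We ask how much of this loss is necessary. The counting argument allows the market to use up all $\kappa$ states at a price before moving on. But when the indicator has a fixed update rule, the market can steer toward unused states only by moving the price, and a trader who knows the rule can anticipate those moves.

Our main result measures the value of this steering. Suppose the informed trader earns at least a fixed amount $v>0$ per step and the horizon is long. For every known Markovian indicator, some strategy earns $\kappa^{-2/3-o(1)}$ per step. Conversely, we construct a deterministic indicator for which no strategy can guarantee more than $O(\kappa^{-2/3}\log\kappa)$, even when the informed trader wins every trade. We do not optimize the dependence on $v$, and we make no claim that the strategy is computationally efficient.

Section 2 defines the model and Section 3 discusses earlier work. Section 4 states and proves the main result. Section 5 shows that the original order $1/\kappa$ is optimal once our assumption on the update rule is dropped.

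## 2 Model and Definitions

An *indicator of size $\kappa$* consists of a set of states, an integer price $p(z)$ for each state $z$, an initial state, and an *update rule* $Q$. At most $\kappa$ states share any price. For each state $z$ and move $x\in\{-1,+1\}$, the rule gives a distribution $Q(z,x,\cdot)$ on the states of price $p(z)+x$. The indicator is *deterministic* if these distributions are point masses. Examples include the last $\ell$ moves, a counter, or any finite automaton reading the moves.

A *bias vector* assigns a number $b(z)\in[-1,1]$ to each state. (In the notation of Kakade and Kearns, $b=2\epsilon$.) At time $t=0,1,\dots$, the move $x_t=\pm1$ is drawn with mean $b(Z_t)$, and then $Z_{t+1}$ is drawn from $Q(Z_t,x_t,\cdot)$. Let $\mathcal F_t$ denote the history $Z_0,\dots,Z_t$.

A *strategy* $A$ holds a position $\theta_t\in[-1,1]$ determined by $\mathcal F_t$. It may depend on the indicator and on the horizon $T$, but not on $b$. Randomized strategies are covered by taking their mean positions. The per-step profits of $A$ and of the optimal informed trader are

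$$V(A,b,T)=\frac1T\,\mathbf E\sum_{t<T}\theta_tx_t,\qquad V^*(b,T)=\frac1T\,\mathbf E\sum_{t<T}|b(Z_t)|.$$

The *fair chain* is the process with $b=0$, whose price is a simple random walk. We write $\mathbf E^0_y$ for expectation under the fair chain started at $y$. We write $Z[s,t]$ and $Z[s,t)$ for the sets of states visited during the indicated time intervals. Let $H_t(y,S)$ be the probability that $Z[0,t)$ meets $S$ for the fair chain started at $y$.

Logarithms are natural unless a base is shown. Inner products and unmarked norms are Euclidean.

## 3 Related Models

The closest earlier result is Theorem 6 of Kakade and Kearns [2005]. For $T$ above a threshold depending on $v$, it gives profit $\Omega(v^3/\kappa)-\sqrt{2\log(T)/T}$ whenever $V^*\ge v$. That strategy makes no use of $Q$. We know of no earlier improvement in the dependence on $\kappa$, and of no earlier limit on such an improvement.

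Side information also appears in worst-case models. Cover and Ordentlich [1996] treat portfolios with finitely many side-information values, and Calder and Drenska [2020] treat prediction with experts that depend on recent moves. In those models the set of contexts is finite, and the goal is vanishing regret per step. Here new states may keep appearing at a constant rate.

Our exponent is related to the maximum overhang problem. Paterson et al. [2009, Lemma 5.10] show that moving a constant fraction of a unit mass a distance $d$, by local mean-preserving splits, takes $\Omega(d^3)$ splits. Florescu et al. [2018] extend this to other graphs. If the state graph is acyclic, each state performs one such split, so an $m$-step fair walk needs $\Omega(m^{3/2})$ states to choose from. We borrow from the overhang proof the idea of tracking the distance between two independent samples. Our difficulty is that the graph has cycles, and the market need avoid them only near a set of biased states hidden from the trader.

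We also use the first-visit records of Kakade and Kearns, the branching structure of random walk crossings (Knight [1963]), and a block version of the moment calculation for intersections in Le Gall and Rosen [1991] and Lyons et al. [2003].

## 4 Main Result

We begin with the intuition. Suppose that no trader can earn more than a small multiple of $1/m$ per step. Over $m^2$ steps the price then moves only about $m$, so about $\kappa m$ states are available. A typical stretch of $m$ steps must look like the fair chain, since otherwise it could be predicted. It must also largely avoid repeating states, since otherwise it could be learned.

A fair walk can avoid repetition by carrying a clock. This requires $m^{3/2}$ states, namely $m$ clock values for each of $\sqrt m$ prices, although the walk visits only $m$ of them. We will show that nothing is much more economical than a clock, and that different stretches cannot share many states. The $m$ stretches therefore need about $m^{5/2}$ states, which forces $\kappa$ to be at least about $m^{3/2}$.

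**Theorem 1** *(Main Result)*

*(a) For all $v\in(0,1]$ and $\delta>0$ there are $c,C>0$ with the following property. For every indicator of size $\kappa$ and every $T\ge C\kappa^{4/3+2\delta}$, there is a strategy $A$ such that*
$$V(A,b,T)\ge c\,\kappa^{-2/3-\delta}\qquad\text{for all } b \text{ with } V^*(b,T)\ge v.$$

*(b) There is an absolute constant $C$ with the following property. For every $\kappa\ge2$ there is a deterministic indicator of size $\kappa$ such that, for every $T\ge\kappa^{4/3}$ and every strategy $A$, some $b$ satisfies*
$$V^*(b,T)=1\qquad\text{and}\qquad V(A,b,T)\le C\kappa^{-2/3}\log\kappa.$$

Thus the optimal exponent is $2/3$ for every fixed $v$, and it is the same for deterministic and randomized indicators. The strategy in (a) may depend on $v$ and $\delta$. For small $\delta$ its guarantee also takes effect sooner than that of Kakade and Kearns, whose bound is positive only when $T/\log T$ is at least of order $\kappa^2$.

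Section 4.1 proves part (b), and Sections 4.2–4.4 prove part (a).

### 4.1 A Hard Indicator

We will construct a random path that never repeats a state and consists almost entirely of coin tosses. The first ingredient is a slowly drifting walk that visits each site a bounded number of times.

**Lemma 2** *For every integer $w\ge2$ there is a process $\xi$ on the integers, started at $0$, with the following properties. The past determines whether each step is* free *(a fresh fair sign) or* forced *(equal to $+1$). No site is visited more than $8w+1$ times. For every bounded stopping time $R$, the expected number of forced steps among the first $R$ is at most $8\,\mathbf E[R]/w+2w$.*

The stopping time may use additional randomness, provided each free step is fair given everything before it.

*Proof:* Phase $j$ takes $\xi$ from $jw$ to its first visit to $(j+1)w$. Steps from $jw$ are forced. The other steps are free until some site has been left downward $4w$ times, after which the rest of the phase is forced. Each site is left during only one phase, at most $4w$ times downward and at most $4w+1$ times upward.

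Without the cap of $4w$, a phase is a reflected simple random walk. Let $N_i$ count its downward steps from $jw+i$, so that $N_w=0$. For $1\le i<w$, given $N_{i+1},\dots,N_w$, the variable $N_i$ is distributed as the number of tails before the $(N_{i+1}+1)$st head. Hence $N_w,N_{w-1},\dots,N_1$ is a nonnegative submartingale with $\mathbf E N_1=w-1$. By Doob's inequality, the cap is reached with probability at most $1/4$. By Kolmogorov's inequality, the uncapped phase ends within $w^2/4$ steps with probability at most $1/4$.

Each phase therefore lasts more than $w^2/4$ steps with conditional probability at least $1/2$. At most $4R/w^2+1$ such long phases begin before $R$. So the number $\Phi$ of phases begun before $R$ satisfies $\mathbf E\Phi\le8\,\mathbf E[R]/w^2+2$. By optional stopping, the expected number of forced steps is $\mathbf E\xi_R$, which is at most $w\,\mathbf E\Phi$. $\square$

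*Proof of Theorem 1(b):* We may assume $\kappa$ is large. For a large integer $\ell$, put
$$w=\lceil\ell/\log\ell\rceil,\qquad h=\lceil\log_2(8w+1)\rceil,\qquad L=2\ell^2\lceil\log_2\ell\rceil.$$
A *tag* is an $h$-bit integer. Its *codeword* is the sequence of $2h$ moves obtained by replacing each bit 1 by $(+1,-1)$ and each bit 0 by $(-1,+1)$. The indicator has three kinds of states, each listed with its price $p$ first.

1. *Crossing states* $(p,c,g,\tau)$, where $c$ is an integer with $|p-\ell c|<\ell$, $g$ is a tag, and $0\le\tau\le L+2\ell$ is a clock.
2. *Reading states* $(p,c,g,\sigma)$, where $\sigma$ is a proper prefix of a codeword and $p$ is $\ell(c\pm1)$ plus the sum of $\sigma$.
3. *Dump states* $(p,\bot)$.

The initial state is $(0,0,0,0)$. In a crossing state, a move increments the clock. If it brings the price to $\ell(c\pm1)$, the indicator instead enters the reading state with empty $\sigma$. In a reading state, the move is appended to $\sigma$. When the codeword of a tag $g'$ is complete, the price is some $\ell c'$, and the state becomes $(\ell c',c',g',0)$. Every move not leading to one of these states leads to a dump state.

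Each price is compatible with at most three values of $c$. The size is therefore at most
$$1+3\cdot2^h(L+2\ell+1+3\cdot2^h)\le C_1\ell^3$$
for an absolute constant $C_1\ge1$. Take $\ell=\lfloor(\kappa/C_1)^{1/3}\rfloor$.

We generate a random path in rounds, one for each step of the process $\xi$ of Lemma 2. Round $e$ begins at $(\ell\xi_e,\xi_e,g_e,0)$, where $g_e$ is the number of earlier visits of $\xi$ to $\xi_e$.

- If step $e$ of $\xi$ is forced, the price rises $\ell$ times.
- If it is free, the price makes *coin moves* (independent fair signs) until it reaches $\ell(\xi_e\pm1)$. If this has not happened after $L$ moves, it goes straight to one of these two prices, chosen uniformly.

The price reached defines $\xi_{e+1}$, and by symmetry the free steps of $\xi$ are fair. The round ends by spelling out the codeword of $g_{e+1}$.

Different rounds have different pairs $(c,g)$, and within a round the clock or the prefix keeps growing. So no state is repeated. Set $b(Z_t)=x_t$ along the path and $b=0$ elsewhere. Under this random bias vector the market follows the path exactly, and $V^*(b,T)=1$.

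Averaged over $b$, any strategy gains zero on coin moves and at most one on each other move. It remains to count the other moves. Let $R_1$ and $R_2$ be the numbers of free and forced rounds begun before time $T$. A free round lasts more than $\ell^2/2$ moves with conditional probability at least $1/2$, so $\mathbf E R_1\le4T/\ell^2+2$. Lemma 2 with $R=R_1+R_2$ and $w\ge16$ gives $\mathbf E R_2\le16\,\mathbf E[R_1]/w+4w$.

From any starting point, a simple random walk exits $(-\ell,\ell)$ within $2\ell^2$ moves with probability at least $1/2$. So a free round fails to exit within $L$ moves with probability at most $1/\ell$, and it then needs fewer than $2\ell$ more. The expected number of non-coin moves is thus at most
$$(2h+2)\,\mathbf E R_1+(2h+\ell)\,\mathbf E R_2=O\!\left(\frac{T\log\ell}{\ell^2}+\ell^2\right).$$
Since $T\ge\ell^4$, the average of $V(A,b,T)$ is $O(\ell^{-2}\log\ell)=O(\kappa^{-2/3}\log\kappa)$. Some $b$ gives at most the average. $\square$

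### 4.2 Two Fair Walks

We turn to part (a). This subsection concerns only the fair chain of an arbitrary indicator. We show that two independent copies meet rarely if each seldom returns to its own past. The first lemma treats a single time scale.

**Lemma 3** *Let $k\ge2$ and $\ell\ge1$, and let $X,Y$ be independent fair chains from the same state. For $1\le a\le k$, let $S_a\subseteq X[(a-1)\ell,a\ell)$ be determined by $X_0,\dots,X_{a\ell}$, and suppose that always*
$$H_{2k\ell}(X_{a\ell},S_a)\le k^{-12}.$$
*Let $S'_1,\dots,S'_k$ satisfy the same conditions for $Y$. Then the expected number of pairs $(a,a')$ with $S_a\cap S'_{a'}\neq\emptyset$ is at most $C_2\sqrt{k\log k}$, where $C_2$ is absolute.*

*Proof:* Let $\eta=k^{-4}$. For a pair $(a,a')$, define
$$\alpha=H_{(k-a')\ell}(Y_{a'\ell},S_a),\qquad\alpha'=H_{(k-a)\ell}(X_{a\ell},S'_{a'}).$$
Given $X$, the process $f_t=H_{k\ell-t}(Y_t,S_a)$ is a nonnegative supermartingale. Suppose that $\alpha,\alpha'>\eta$. Then $f_t\le\eta^2$ for some $t<a'\ell$. Otherwise the chain from $X_{a\ell}$ could reach $S'_{a'}$ and then $S_a$ with probability exceeding $\eta^3=k^{-12}$, contrary to hypothesis.

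The probability that $f$ falls to $\eta^2$ or below and later exceeds $\eta$ is at most $\eta$. Since $f_{a'\ell}=\alpha$, we obtain
$$\mathbf E\min(\alpha,\alpha')\le2\eta.\tag{1}$$

Now reveal the two chains on an adaptive schedule. Start at $(1,1)$. At $(a,a')$, increase $a$ if $\alpha\le\alpha'$, and otherwise increase $a'$. Stop when an index exceeds $k$. A step increasing $a$ *fails* if $Y[a'\ell,k\ell)$ meets $S_a$, and failure of a step increasing $a'$ is defined symmetrically. Given the revealed prefixes, a step fails with probability $\min(\alpha,\alpha')$. By (1), the probability that any step fails is at most $2k^2\eta$.

If an intersecting pair $(i,i')$ is not on the schedule, then the step at which the schedule leaves $[1,i]\times[1,i']$ fails. Pairs off the schedule therefore contribute at most $k^2\cdot2k^2\eta=2$ to the expectation.

The schedule contains fewer than $2k$ pairs. Let $\Delta_j=p(X_{a\ell})-p(Y_{a'\ell})$ at the $j$th pair. Each step adds $\ell$ fresh fair signs to this difference. Continuing with independent signs after the schedule stops, $\Delta_j$ is a simple random walk at time $(j+1)\ell$.

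Put $\omega=\sqrt{6\log k}$. Except with probability $4k^{-2}$, each of the $2k$ pieces of length $\ell$ stays within $\omega\sqrt\ell$ of its final price. In that case an intersection at the $j$th pair requires $|\Delta_j|\le2\omega\sqrt\ell$, an event of probability at most $5\omega/\sqrt j$. Pairs on the schedule thus contribute at most $8/k+10\omega\sqrt{2k}$. $\square$

To iterate the lemma across scales, fix an integer $k$ and a number $B\ge1$. An *$i$-path* is a path $(z_0,\dots,z_{k^i})$, and its *visits* are the times $0\le u<k^i$. Let $G_i(y,z)=\mathbf E^0_y\,\#\{t<k^i:Z_t=z\}$. A visit $u$ of an $i$-path is

- *light* if $G_i(z_0,z_u)<Bk^{-i}$;
- *sealed* if it is not light and $H_{2k^{i+1}}(z_{k^i},\{z_0,\dots,z_u\})\le k^{-12}$;
- *bad* otherwise.

In a longer path, the *level-$i$ block* of $u$ is the interval $[s_i(u),t_i(u))$ between consecutive multiples of $k^i$ that contains $u$. We call $u$ light, sealed or bad *at level $i$* according to its type in the $i$-path from time $s_i(u)$ to time $t_i(u)$.

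For a $j$-path $W$, let $\beta(u)$ be the number of levels $i<j$ at which $u$ is bad. Define the discounted occupation vector
$$\mu_j(W)(z)=\sum_{u<k^j:\;z_u=z}k^{-2\beta(u)}.$$

**Lemma 4** *Let $r\ge2$ be an integer, and let $k$ be sufficiently large in terms of $r$ alone. For independent fair $j$-paths $W,W'$ from any two states,*
$$\mathbf E\,\langle\mu_j(W),\mu_j(W')\rangle^r\le D_j^{\,r},\qquad\text{where } D_j=k^2B\,k^{j(1/2+3/r)}.$$

*Proof:* For starting states $y,y'$, the left side equals $\langle\mathbf E^0_y\mu_j^{\otimes r},\mathbf E^0_{y'}\mu_j^{\otimes r}\rangle$. By Cauchy–Schwarz, it suffices to show that $\|\mathbf E^0_y\mu_j^{\otimes r}\|^2\le D_j^r$ for every $y$. This is clear for $j=0$. Assume it for $j$.

Cut a $(j+1)$-path into $j$-paths $W_1,\dots,W_k$. Then $\mu_{j+1}=\sum_a\nu_a$, where $\nu_a$ is $\mu_j(W_a)$ with the visits that are bad at level $j$ discounted by a further $k^{-2}$. Note that $\nu_a$ is a fixed function of $W_a$. Take an independent copy from the same state, and put
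$$c_{aa'}=\langle\nu_a,\nu'_{a'}\rangle,\qquad M=k^{2/r}D_j.$$
By induction, $\sum_{a,a'}\mathbf E(c_{aa'}/M)^r\le1$.

Split $c_{aa'}$ according to the level-$j$ types of the two visits. Given the start of $W_a$, its light visits put expected mass at most $Bk^{-j}$ on each state. They therefore contribute at most $B\le D_j/k^2$ to $\mathbf E c_{aa'}$. Its bad visits contribute at most $D_j/k^2$, by induction. The same bounds hold for the copy.

The remaining terms pair two sealed visits. They vanish unless $S_a\cap S'_{a'}\ne\emptyset$, where $S_a$ consists of the states of $W_a$ up to and including its last sealed visit. These sets satisfy the hypothesis of Lemma 3, so
$$\sum_{a,a'}\mathbf E\min(c_{aa'}/M,1)\le C_2\sqrt{k\log k}+4.$$
For $x\ge0$ and $1\le q\le r$ we have $x^q\le\min(x,1)+x^r$. With $\Lambda=M(C_2\sqrt{k\log k}+5)$, it follows that for every $y$,
$$\Big\|\mathbf E^0_y\sum_a\nu_a^{\otimes q}\Big\|^2=\sum_{a,a'}\mathbf E\,c_{aa'}^{\,q}\le\Lambda^q\qquad(1\le q\le r).\tag{2}$$

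Next we claim that for positive integers $q_1,\dots,q_l$ with sum at most $r$,
$$\Big\|\mathbf E^0_y\sum_{a_1<\dots<a_l}\nu_{a_1}^{\otimes q_1}\otimes\dots\otimes\nu_{a_l}^{\otimes q_l}\Big\|\le\Lambda^{(q_1+\dots+q_l)/2}.\tag{3}$$
We use induction on $l$, the case $l=1$ being (2). Given the first $a_1$ pieces, the expected sum over $a_2,\dots,a_l$ has norm at most $\Lambda^{(q_2+\dots+q_l)/2}$. This follows from the Markov property, since having fewer pieces only decreases each entry. Now fix the first $q_1$ coordinates $\mathbf z$ of the tensor in (3). By the triangle inequality, that slice has norm at most
$$\Lambda^{(q_2+\dots+q_l)/2}\;\mathbf E^0_y\sum_a\nu_a^{\otimes q_1}(\mathbf z).$$
Squaring, summing over $\mathbf z$ and applying (2) proves (3).

Finally, expand $(\sum_a\nu_a)^{\otimes r}$ according to the order pattern of the $r$ indices. There are at most $r^r$ patterns, and each gives a sum as in (3), up to a permutation of coordinates. Hence $\|\mathbf E^0_y\mu_{j+1}^{\otimes r}\|^2\le(r^2\Lambda)^r$. For large $k$ we have $r^2\Lambda\le k^{1/2+3/r}D_j=D_{j+1}$. $\square$

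### 4.3 Two Statistical Strategies

Now let $b$ be drawn from a prior. Probabilities and expectations include this draw unless we condition on $b$. Put $d_t=\mathbf E[x_t\mid\mathcal F_t]$. The best expected total gain against the prior is $\mathbf E\sum_t|d_t|$. Part (a) will follow from this statement about a single window.

**Proposition 5** *Let $v\in(0,1]$, let $\lambda=v^4/20$, and let $r\ge6$ be an integer. There are $k$ and $J_0$ such that the following holds for all $J\ge J_0$, with $m=k^J$ and $n=m^2$. No indicator of size $\kappa\le m^{3/2-6/r}$, with any initial state and prior, satisfies both*
$$\mathbf E\sum_{t<n}|b(Z_t)|\ge vn\qquad\text{and}\qquad\mathbf E\sum_{t<2n}|d_t|\le\frac{\lambda m}{10}.\tag{4}$$

Fix $k\ge12r$ large enough for Lemma 4, and set $B=\log^6m$. Until the proposition is proved, we assume the size bound and (4). In particular, no strategy gains more than $\lambda m/10$ in expectation by time $2n$.

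Asymptotic notation refers to $J\to\infty$ with $v,r,k$ fixed, and is uniform in the indicator and the prior. For large $m$, at most $\kappa(4n+1)\le m^4$ states are reachable by time $2n$.

Call a time $u<n$ *fresh* if it is the first visit to $Z_u$ and $b(Z_u)^2\ge\lambda$.

**Lemma 6** *The expected number of fresh times is at least $\lambda n$.*

*Proof:* Let $q=\lceil4/v^2\rceil$. Before time $n$, at each visit to a state after its $q$th, bet on the move made at the preceding visit. Suppose $z$ is visited $N$ times before $n$, with moves $x^{(1)},\dots,x^{(N)}$. Given $b$, the expected gain at $z$ is
$$b(z)\,\mathbf E\sum_{i=q}^{N-1}x^{(i)}\ \ge\ b(z)\,\mathbf E\sum_{i=q}^{N}x^{(i)}-\mathbf{Pr}[N\ge q]\ =\ b(z)^2\,\mathbf E(N-q+1)_+-\mathbf{Pr}[N\ge q].$$
The equality holds because the occurrence of the $i$th visit is decided before its move.

Sum over $z$ and average over $b$. At most $n/q$ states have $N\ge q$, and $\mathbf E\sum_{t<n}b(Z_t)^2\ge v^2n$. Therefore
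$$\frac{v^2n}{4}\ \ge\ \frac{\lambda m}{10}\ \ge\ v^2n-q\,\mathbf E\sum_{z\in Z[0,n)}b(z)^2-\frac nq.$$
It follows that $\mathbf E\sum_{z\in Z[0,n)}b(z)^2\ge v^2n/(2q)\ge2\lambda n$. States with $b(z)^2<\lambda$ contribute at most $\lambda n$, and every other state contributes at most one. $\square$

Say that $u$ *recurs at level $i$* if $Z_u\in Z[t_i(u),2n)$. The market might arrange to revisit only those states whose first move was misleading. The next proof limits this effect, using the fact that given $b$, the chain remembers a block only through its final state.

**Lemma 7** *For $0\le i\le J$, the expected number of fresh times that recur at level $i$ is at most $10\,n\log m/(\lambda k^i)$.*

*Proof:* For every first visit $u<n$, bet $x_u$ at the first visit to $Z_u$ in $[t_i(u),2n)$. Different first visits concern different states, so this is a legal strategy.

Condition on $b$, and fix a level-$i$ block $[s,t)\subseteq[0,n)$. Let $g(y,z)$ be the probability of visiting $z$ during $[t,2n)$ when the chain is at $y$ at time $t$. For a fixed reachable state $y$, let $g_u(y)=g(y,Z_u)$ if $u$ is a first visit, and $g_u(y)=0$ otherwise. The bets arising from this block have expected gain
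$$\mathbf E\sum_{u=s}^{t-1}g_u(Z_t)\,b(Z_u)\,x_u.$$

If a sign $x$ has mean $a$ and $0\le g\le1$, Hoeffding's lemma gives $\mathbf E e^{-gax}\le e^{-ga^2/2}$. Each $g_u(y)$ is known at time $u$, so
$$L(y)=\sum_{u=s}^{t-1}g_u(y)\left(\tfrac12b(Z_u)^2-b(Z_u)x_u\right)$$
satisfies $\mathbf E e^{L(y)}\le1$. By Jensen's inequality,
$$\mathbf E L(Z_t)\le\log\sum_y\mathbf E e^{L(y)}\le4\log m.$$
The block's expected gain is thus at least $\frac12\mathbf E\sum_ug_u(Z_t)b(Z_u)^2-4\log m$.

Sum over the $n/k^i$ blocks and average over $b$. If $R$ denotes the expectation in the statement, then
$$\frac{\lambda m}{10}\ \ge\ \frac{\lambda R}{2}-\frac{4n\log m}{k^i}.$$
The lemma follows because $m\le n/k^i$. $\square$

Lemma 7 concerns returns to biased states only. We need to control returns to all the states preceding a fresh visit, whatever their bias. The point is that any such return gives the chain another chance to reach the biased state.

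Say that $u$ is *looped at level $i$* if $Z[s_i(u),u]$ meets $Z[t_i(u),n)$. Say that $u$ is *separating* if $Z[0,u]$ is disjoint from $Z[t_J(u),n)$. Let $\Gamma_0$ be the set of states whose price is within $m\log m$ of $p(Z_0)$, so that $|\Gamma_0|\le3\kappa m\log m$.

**Lemma 8** *In expectation, all but $o(n)$ fresh times $u$ have the following three properties: $Z_u\in\Gamma_0$; $u$ is separating; and $u$ is light at every level $i<J$ at which it is looped.*

*Proof:* Let $I=[s,e)\subseteq[0,n)$, let $\Gamma$ be a set of at most $K$ states determined by $\mathcal F_s$, and let $\zeta>0$. We claim that
$$\begin{aligned}&\mathbf E\,\#\{\text{fresh }u\in I:\ Z_u\in\Gamma,\ Z[s,u]\text{ meets }Z[t_i(u),n)\}\\&\qquad\le\ \zeta K+\zeta^{-1}\,\mathbf E\,\#\{\text{fresh }u\in I\text{ that recur at level }i\}.\end{aligned}\tag{5}$$

Condition on $b$, and let $g(y,z)$ be the probability that the chain from $y$ visits $z$ before time $n$. Call $u$ *irregular* if $g(Z_t,Z_u)<\zeta$ for some $t\in[s,u]$. For each $z\in\Gamma$, stop at the first $t\ge s$ with $g(Z_t,z)<\zeta$. The probability of then visiting $z$ during $[t,n)$ is at most $\zeta$. Fresh times have distinct states, so irregular times contribute at most $\zeta K$.

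For any other fresh $u$, stop at the first time in $[t_i(u),n)$ at which the chain lies in $Z[s,u]$. If there is such a time, then $u$ recurs with conditional probability at least $\zeta$. This proves (5).

For the third property, apply (5) to each level-$i$ block, with
$$\Gamma=\{z:G_i(Z_s,z)\ge Bk^{-i}\},\qquad K=k^{2i}/B,\qquad\zeta=k^{-i}\log^3m.$$
By Lemma 7, the sum over blocks is at most $n/\log^3m+10n/(\lambda\log^2m)$. The sum over the $J\le\log m$ levels is $o(n)$.

For the first property, write the price as a martingale plus $\sum_t d_t$. Doob's inequality and (4) give
$$\mathbf E\max_{t\le n}|p(Z_t)-p(Z_0)|\le2\sqrt n+\lambda m/10\le3m.$$
So the chain leaves $\Gamma_0$ by time $n$ with probability at most $3/\log m$.

For the second property, apply (5) with $I=[0,n)$, $i=J$, $\Gamma=\Gamma_0$ and $\zeta=m^{-3/4}$. Both terms on the right are $O(m^{7/4}\log m)=o(n)$. $\square$

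### 4.4 Combining the Estimates

Cut the first $n$ steps into $J$-paths $W_1,\dots,W_m$. Let $y_j=Z_{(j-1)m}$ and $\mathcal G_j=\mathcal F_{(j-1)m}$, and abbreviate $\mu=\mu_J$ and $D=D_J$. Two $J$-paths *meet* if some visit of one has the same state as some visit of the other.

To compare $W_j$ with the fair chain, define the weight
$$\pi_j=\prod_{t=(j-1)m}^{jm-1}\frac{1-|d_t|}{1+d_tx_t}\in[0,1].$$
Given $\mathcal F_t$, the move $x$ and next state $z$ have probability $\frac12(1+d_tx)\,Q(Z_t,x,z)$. This is where we use that $Q$ is known. Consequently, for every $f\ge0$, which may also depend on $\mathcal G_j$,
$$\mathbf E[\pi_jf(W_j)\mid\mathcal G_j]\le\mathbf E^0_{y_j}f(W).\tag{6}$$
Each factor of $\pi_j$ lies in $[0,1]$ and has conditional mean $1-|d_t|$. By (4),
$$\sum_j\mathbf E(1-\pi_j)\le\lambda m/10.\tag{7}$$

Let $w=\lceil\log m\rceil$, and call $W_j$ *clear* if it meets no $W_i$ with $i<j-w$. Define vectors $\phi_j$, vanishing outside $\Gamma_0$, by
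$$\phi_j(z)=\mathbf E\big[\pi_j\,\mathbf 1\{W_j\text{ clear}\}\,\mu(W_j)(z)\ \big|\ \mathcal G_j\big]\qquad(z\in\Gamma_0).$$
Put $\phi=\sum_j\phi_j$. We show that $\phi$ has large mass and small Euclidean norm, which forces $\Gamma_0$ to be large.

**Lemma 9** *For large $J$, we have $\mathbf E\|\phi\|_1\ge\frac12\lambda n\,m^{-6/k}$.*

*Proof:* Give each time in $W_j$ the weight $\pi_j$. By Lemmas 6 and 8 and by (7), the fresh times with the three properties of Lemma 8 have expected total weight at least $0.9\lambda n-o(n)$. We discard two further groups of them.

First discard those in paths that are not clear. If $W_j$ contains a separating time, then the next $w$ paths are clear. So at most $m/w+1$ paths contain a separating time without being clear, and we lose $o(n)$.

Next discard those with more than $3J/k$ bad levels. By the law of large numbers, all but $o(n)$ times $u<n$ have at most $2J/k$ digits equal to $k-1$ among their lowest $J$ digits in base $k$. Fix such a $u$. Call a level $i\le J-3$ *early* if the digit of $u$ multiplying $k^{i+2}$ is not $k-1$. For an early level, $t_i(u)+2k^{i+1}\le t_{i+3}(u)$. Hence the event
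$$E_i=\big\{Z[s_i(u),u]\text{ meets }Z[t_i(u),\,t_i(u)+2k^{i+1})\big\}$$
is decided by time $t_{i+3}(u)$, within the $J$-path containing $u$.

Whether $u$ is bad at level $i$ is known at time $t_i(u)$. If it is, then under the fair chain $E_i$ has conditional probability greater than $k^{-12}$. For early levels in one residue class modulo 3, these trials take place one after another. If $u$ has more than $3J/k$ bad levels, some class contains more than $J/(3k)-1$ bad early levels. The fair probability that this happens, and that $E_i$ occurs at no bad early level, is at most
$$3\,(1-k^{-12})^{J/(3k)-1}=o(1).$$
A time with the third property of Lemma 8 is not looped at any bad level, so none of these events $E_i$ occurs for it. By (6), the second group also has expected weight $o(n)$.

Every remaining time has discount factor at least $k^{-6J/k}=m^{-6/k}$ in $\mu$. $\square$

**Lemma 10** *We have $\mathbf E\|\phi\|^2=O(m^{1+1/r}D\log m)$.*

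*Proof:* Since $\|\phi\|^2\le2\sum_{i\le j}\langle\phi_i,\phi_j\rangle$, it suffices to bound the sum over $i$ for each $j$. By (6), $\phi_i\le\mathbf E^0_{y_i}\mu$ coordinatewise, so Lemma 4 gives $\langle\phi_i,\phi_j\rangle\le D$. The terms with $j-w\le i\le j$ contribute at most $(w+1)D$.

For the other terms, fix a $J$-path $W'$ and define
$$q_i(W')=\mathbf{Pr}[W_i\text{ meets }W'\mid\mathcal G_i],\qquad S(W')=\sum_{i<j-w}q_i(W').$$
Let $\chi(W')$ be $1$ if $W'$ meets no $W_i$ with $i<j-w$, and $0$ otherwise.

Put $M=m^{1/r}D$. Every $c\ge0$ satisfies $c\le M\mathbf 1\{c>0\}+M^{1-r}c^r$. Applying this to $c=\langle\mu(W_i),\mu(W')\rangle$ and using (6), we get
$$\langle\phi_i,\mu(W')\rangle\le Mq_i(W')+M^{1-r}\,\mathbf E^0_{y_i}\langle\mu(W),\mu(W')\rangle^r,$$
where the expectation is over $W$. Also by (6), $\phi_j\le\mathbf E^0_{y_j}[\chi(W')\mu(W')]$, where the expectation is over $W'$ with the actual history held fixed. Lemma 4 and the identity $mM^{1-r}D^r=M$ now give
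$$\sum_{i<j-w}\langle\phi_i,\phi_j\rangle\le M\,\mathbf E^0_{y_j}[\chi(W')S(W')]+M.\tag{8}$$

For each fixed $W'$, successive conditioning and the inequality $(1-q)e^q\le1$ yield $\mathbf E[\chi(W')e^{S(W')}]\le1$. Averaging over $W'$, and summing over the at most $m^4$ possible values of $y_j$, we obtain
$$\mathbf E\,\mathbf E^0_{y_j}\big[\chi(W')e^{S(W')}\big]\le m^4.$$
Since $e^{\chi S}\le1+\chi e^S$, Jensen's inequality bounds the expectation of (8) by $M\log(1+m^4)+M$. Summing over the $m$ values of $j$ completes the proof. $\square$

*Proof of Proposition 5:* By Cauchy–Schwarz, Lemma 9, and the bounds $k\ge12r$ and $\kappa\le m^{3/2-6/r}$,
$$\mathbf E\|\phi\|^2\ \ge\ \frac{(\mathbf E\|\phi\|_1)^2}{|\Gamma_0|}\ \ge\ \frac{\lambda^2m^{3-12/k}}{12\,\kappa\log m}\ \ge\ \frac{\lambda^2m^{3/2+5/r}}{12\log m}.$$
On the other hand, $D=k^2m^{1/2+3/r}\log^6m$, so Lemma 10 gives
$$\mathbf E\|\phi\|^2=O(m^{3/2+4/r}\log^7m).$$
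These bounds are contradictory for large $J$. $\square$

*Proof of Theorem 1(a):* Choose $r\ge6$ with $(3/2-6/r)^{-1}\le2/3+\delta$. Take $\lambda,k,J_0$ from Proposition 5, applied with $v/2$ in place of $v$. Let $m=k^J$ for the least $J\ge J_0$ such that $\kappa\le m^{3/2-6/r}$. Then $m=O(\kappa^{2/3+\delta})$, with a constant depending only on $v$ and $\delta$. Put $n=m^2$, and let $T\ge8n/v$.

Consider any prior supported on $\{b:V^*(b,T)\ge v\}$. The best per-step profit against it is $\rho=\frac1T\mathbf E\sum_{t<T}|d_t|$. For $0\le a\le\lfloor T/n\rfloor-2$, let
$$U_a=\mathbf E\Big[\sum_{t=an}^{(a+1)n-1}|b(Z_t)|\ \Big|\ \mathcal F_{an}\Big],\qquad P_a=\mathbf E\Big[\sum_{t=an}^{(a+2)n-1}|d_t|\ \Big|\ \mathcal F_{an}\Big].$$
Given $\mathcal F_{an}$, the future is an instance of our model with the posterior as its prior. By Proposition 5, either $U_a<vn/2$ or $P_a>\lambda m/10$. Since $U_a\le n$, in both cases
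$$U_a\le\frac{vn}{2}+\frac{10m}{\lambda}P_a.$$
Take expectations and sum over $a$:
$$\frac{3vT}{4}\ \le\ vT-2n\ \le\ \sum_a\mathbf E U_a\ \le\ \frac{vT}{2}+\frac{20m}{\lambda}\rho T.$$
Hence $\rho\ge v\lambda/(80m)$ for every such prior.

There are finitely many histories of length at most $T$. The strategies therefore form a finite-dimensional cube, on which $V$ is linear. Restricted to the reachable states, the bias vectors with $V^*\ge v$ form a compact set, on which $V$ is continuous. By the minimax theorem, a single strategy earns at least $v\lambda/(80m)=\Omega(\kappa^{-2/3-\delta})$ against all of them. $\square$

## 5 Hiding the Update Rule

Theorem 1(a) assumes that the update rule is both known and Markovian. The strategy of Kakade and Kearns needs only to observe the states. We close by showing that, if either assumption is dropped, no strategy improves on the order $1/\kappa$.

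**Theorem 11** *(Unknown or History-Dependent Rules) There is an absolute constant $C$ such that the following holds for all $\kappa\ge1$ and $T\ge\kappa^2$. Let the states be the pairs $(p,s)$ with $0\le s<\kappa$, starting from $(0,0)$, and let $A$ be any map from state histories to positions in $[-1,1]$.*

1. *There are a deterministic Markovian update rule and a bias vector $b$ with $V^*(b,T)=1$ and $V(A,b,T)\le C/\kappa$.*
2. *Such a $b$ also exists for the fixed history-dependent rule in which $s$ is the number of earlier visits to the current price, truncated at $\kappa-1$.*

*Proof:* We may assume $\kappa\ge17$. Let the price follow the process $\xi$ of Lemma 2 with $w=\lfloor(\kappa-1)/8\rfloor$, and let $s_t$ count the earlier visits to $\xi_t$. Then $s_t\le8w<\kappa$, and no state $(\xi_t,s_t)$ is repeated. Set $b(\xi_t,s_t)=\xi_{t+1}-\xi_t$ along the path and $b=0$ elsewhere.

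Under the rule in part 2, the market follows this path and $V^*=1$. For part 1, define a Markovian rule by the transitions along the path, and extend it arbitrarily. This is consistent because no state is repeated.

In both cases the observed states are functions of the past moves. Averaged over $\xi$, the strategy therefore gains nothing on free steps. By Lemma 2, its average per-step profit is at most $8/w+2w/T=O(1/\kappa)$, and some realization of $\xi$ gives at most this average. $\square$
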